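# Minimax Rates for Estimating Probability Measures under Non-Compact Invariances

Claude

*Autonomous unpublished manuscript*

## Abstract

A known symmetry lowers the number of samples needed to estimate a probability measure. For a compact group acting on a manifold, the rate in the 1-Wasserstein distance is set by the dimension of the quotient space. Non-compact groups, such as time evolutions and changes of lattice basis, often preserve no metric and have no usable quotient, and the existing bounds do not apply to them. We treat an arbitrary group of homeomorphisms of a compact manifold. We prove that (1) finite data augmentation is minimax optimal up to a factor of four, and (2) a packing number of the action determines the minimax risk up to logarithms. We then compute sharp rates for three classes of actions. A transitive Anosov system turns $n$ samples into $n\log n$ if it preserves a volume and into $n(\log n)^d$ if it does not, where $d\ge3$ is the codimension of its orbits. A shear of the torus has a fractional effective dimension. For clouds of $m$ points on the 3-torus, invariance under linear changes of coordinates lowers the dimension from $3m$ by exactly $\min\{9m/(m+3),\,24m/(3m+1)\}$.

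## 1 Introduction

Estimating a probability measure on a $D$-dimensional manifold $M$ from $n$ samples costs an error of order $n^{-1/D}$ in the 1-Wasserstein distance when $D\ge3$ (Dudley, 1969; Singh and Póczos, 2018). Tahmasebi and Jegelka (2024) asked how much of this cost is removed when the measure is invariant under a smooth action of a Lie group $G$. Their answer is the bound
$$\mathbb E\,W_1(\mu,\tilde\mu)\lesssim\Big(\frac{\operatorname{vol}(M/G)}{n}\Big)^{1/d},\qquad d=\dim(M/G)\ge3.\tag{1}$$

The proof of (1) begins by choosing a metric for which $G$ acts by isometries. This is possible for compact groups. Conversely, a group of isometries of a compact manifold has a compact closure with the same invariant measures. So (1) is a theorem about compact groups.

Many invariances are of a different kind. An equilibrium ensemble is invariant under a time evolution, which is an action of $\mathbb R$ or $\mathbb Z$. The linear changes of coordinates of a torus form the group $GL_k(\mathbb Z)$. Such groups have no Haar probability measure to average over, they can stretch distances without bound, and their dense orbits can coexist with finite ones. Even the form of the answer is then unclear.

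We answer the question for every group. Table 1 lists the results.

**Table 1: Minimax rates in the 1-Wasserstein distance.**

| Action | Rate | Dimension $d$ |
|---|---|---|
| Compact group (known) | $n^{-1/d}$ | $\dim(M/G)\ge3$ |
| Any group (Theorem 2) | exponent $1/\max\{d,2\}$ | $d_G$ (Definition 2) |
| Anosov, preserving a volume (Theorem 3) | $(n\log n)^{-1/d}$ | $\dim M-\dim G\ge3$ |
| Anosov, preserving no volume (Theorem 3) | $n^{-1/d}/\log n$ | $\dim M-\dim G\ge3$ |
| Shear of $\mathbb T^{2m}$ (Theorem 4) | $n^{-1/d}$ | $2m-\frac m{m+1}$ |
| $GL_k(\mathbb Z)$ on $(\mathbb T^k)^m$ (Theorem 5) | $n^{-1/d}$ | $km-\min\big\{\frac{k^2m}{k+m},\frac{(k^2-1)km}{km+1}\big\}$ |

*The last four rows are matching upper and lower bounds, apart from a logarithmic gap in the last row when $m=k^3-2k$.*

Both parts of the gain in (1) change. The factor multiplying $n$ can grow with $n$, and it can differ between topologically conjugate actions. The dimension in the exponent need not be an integer, and a discrete group can lower it.

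Our contributions are as follows:

- We show that finite data augmentation is minimax optimal up to a factor of four for every group, amenable or not. This holds for the 1-Wasserstein distance, for the Maximum Mean Discrepancy (MMD), and for other integral probability metrics (Theorem 1).
- We identify the quantity that replaces $\dim(M/G)$ for a general action, with non-asymptotic bounds that are uniform over all groups (Theorem 2).
- We determine the minimax rates for hyperbolic actions (Theorem 3) and for two families of arithmetic actions (Theorems 4 and 5).

## 2 Related Work

The closest results are those of Tahmasebi and Jegelka (2024), who use invariant Laplace eigenfunctions, and of Chen et al. (2023), who use covering numbers of a fundamental domain. The extended version of the latter allows infinite groups. It requires every group element to be 1-Lipschitz, which again forces an isometric action. We know of no earlier minimax rates for actions that preserve no metric.

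Chen et al. (2020) analyze data augmentation as variance reduction. Tahmasebi et al. (2026) show that partial augmentation can match full augmentation for projection estimators. Austern and Orbanz (2022) prove limit theorems for averages over amenable groups. Our Theorem 1 builds on the ergodic decomposition and its classical link with sufficiency (Farrell, 1962; Varadarajan, 1963; Dynkin, 1978).

In dynamics, Berger and Bochi (2021) study covering numbers of the set of ergodic measures. They obtain lower bounds from measures with separated supports, which they build from periodic orbits in hyperbolic examples. Our packing number relaxes their notion, and our lower bounds also use finite or periodic orbits. Our upper bounds use dyadic chaining (Dudley, 1969; Weed and Bach, 2019) together with a version of orbit capacity (Shub and Weiss, 1991).

## 3 Preliminaries

Let $M$ be a closed connected Riemannian manifold of dimension $D\ge1$ and diameter $\Delta$. A group $G$ acts on $M$ by homeomorphisms. We write $\mathcal P_G$ for the set of invariant Borel probability measures, and we assume that it is not empty.

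**Definition 1.** Let $\mathcal F\subset C(M)$ be totally bounded in the supremum norm. For a signed measure $\xi$, put $\|\xi\|=\sup_{f\in\mathcal F}|\int f\,d\xi|$. The minimax risk is
$$R_n(G)=\inf_{\tilde\mu}\ \sup_{\mu\in\mathcal P_G}\mathbb E\,\|\tilde\mu-\mu\|,$$
where $\tilde\mu$ ranges over estimators based on i.i.d. samples $X_1,\dots,X_n\sim\mu$.

The definition covers the MMD of any continuous kernel and the Sobolev integral probability metrics of order greater than $D/2$. Except in Theorem 1 and Lemma 2, we take $\mathcal F$ to be the 1-Lipschitz functions bounded by $\Delta$. Then $\|\mu-\nu\|=W_1(\mu,\nu)$.

By the triangle inequality, every upper bound below also applies, up to a factor of two, to estimating the divergence between two unknown invariant measures. Our lower bounds concern estimating the measure itself.

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $M$ and on the action unless we say otherwise. They never depend on $n$, $\mu$ or the scale $r$. We take $n\ge2$ throughout.

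## 4 Main Results

We first state two theorems that hold for every action. We then turn to hyperbolic and arithmetic actions.

### 4.1 Data Augmentation

A probability distribution $w$ on $G$ defines the augmented empirical measure
$$\hat\mu_w=\frac1n\sum_{i=1}^n\sum_{g\in G}w(g)\,\delta_{gX_i}.$$

**Theorem 1 (Optimality of data augmentation).** *For every $G$, $\mathcal F$ and $n$,*
$$R_n(G)\le\inf_w\sup_{\mu\in\mathcal P_G}\mathbb E\,\|\hat\mu_w-\mu\|\le4R_n(G),$$
*where $w$ ranges over the finitely supported distributions on $G$.*

The scheme $w$ depends on neither $\mu$ nor the data. The theorem includes non-amenable groups such as $GL_k(\mathbb Z)$, on which there are no asymptotically invariant distributions to average over.

**Proof sketch for Theorem 1.** Averaging along a random walk on $G$ replaces each sample, in the limit, by its ergodic component. A prior made of $2n$ random ergodic components shows that no estimator beats this limit by more than a factor of four. The ergodic theorem gives no uniformity in $\mu$. However, the risks decrease monotonically along dyadic times, and compactness then supplies a single scheme. See Appendix B.

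### 4.2 1-Wasserstein Distance under Arbitrary Groups

**Definition 2.** The *depth* of an open set $U\subsetneq M$ is
$$\operatorname{depth}(U)=\max_{\nu\in\mathcal P_G}\int\operatorname{dist}(x,M\setminus U)\,d\nu(x).$$
Let $N_G(\varepsilon)$ be the largest number of pairwise disjoint proper open sets of depth at least $\varepsilon$. The *effective dimension* of the action is
$$d_G=\limsup_{\varepsilon\to0}\frac{\log N_G(\varepsilon)}{\log(1/\varepsilon)}.$$

A set of depth $\varepsilon$ contains a ball of radius $\varepsilon$, so $d_G\le D$. The sets need not be invariant, and they need not carry all of the mass of $\nu$.

**Theorem 2 (Convergence rate under an arbitrary group).** *Put*
$$\Phi_n(G)=\sup_{\varepsilon>0}\ \varepsilon\,\min\Big\{1,\sqrt{N_G(\varepsilon)/n}\Big\}.$$
*There are constants $c,C>0$, depending only on $M$, such that for every $G$ and $n$,*
$$c\,\Phi_n(G)-Cn^{-1/2}\le R_n(G)\le C(\log n)^2\,\Phi_n(G).$$
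*If $\mathcal P_G$ has more than one element, then*
$$\liminf_{n\to\infty}\frac{\log(1/R_n(G))}{\log n}=\frac1{\max\{d_G,2\}}.$$

If $\mathcal P_G$ has one element, the risk is zero. For a compact group of isometries, tubes around separated orbits give $d_G\ge\dim(M/G)$. When this dimension is at least three, (1) and Theorem 2 give equality. In general the two numbers can be far apart.

**Example 1.** The translations of $\mathbb R^D$ extend to a smooth action on $\mathbb{RP}^D$. One orbit is open and dense, so the principal part of the quotient is a point. The invariant measures are exactly the measures on the hyperplane at infinity. Hence $d_G=D-1$.

**Proof sketch for Theorem 2.** Disjoint deep sets give Lipschitz test functions whose signs can be chosen independently, and this yields the lower bound. For the upper bound, the proof of Theorem 1 reduces the problem to a random signed sum of $n$ invariant measures. At each scale we subsample these measures and assign each cell to the one that gives it the most mass. This produces disjoint deep sets. See Appendix C.

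### 4.3 Hyperbolic Actions

Let $G=\mathbb Z$ or $\mathbb R$ act smoothly by maps $\varphi^t$. The action is *Anosov* if the tangent bundle splits invariantly into a uniformly contracted bundle, a uniformly expanded bundle and, for flows, the direction of the nowhere vanishing generator. It is *transitive* if it has a dense orbit. It *preserves a volume* if some invariant measure has a positive continuous density.

**Theorem 3 (Convergence rate under hyperbolic invariances).** *For a transitive Anosov diffeomorphism or flow with $d=D-\dim G\ge3$,*
$$R_n(G)\asymp\begin{cases}(n\log n)^{-1/d}&\text{if it preserves a volume},\\[2pt] n^{-1/d}/\log n&\text{otherwise}.\end{cases}$$
*Both rates are attained by averaging each sample along its orbit for time $\lceil\log n\rceil$.*

The first case includes the geodesic flow of every closed negatively curved manifold of dimension at least three. Although an orbit can be followed for as long as one likes, the worst-case gain saturates after time $\log n$.

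**Example 2.** A hyperbolic automorphism of $\mathbb T^3$ has $R_n\asymp(n\log n)^{-1/3}$. Perturb it slightly, keeping the origin fixed, so that the absolute value of its Jacobian there is no longer one. By structural stability, the new map is Anosov and topologically conjugate to the old one. It preserves no volume, so $R_n\asymp n^{-1/3}/\log n$. Thus the topological orbit space does not determine the gain.

**Proof sketch for Theorem 3.** Most cells of size $r$ are not revisited for time of order $\log(1/r)$. This lowers the variance by the same factor. When no volume is preserved, the Jacobian along the orbit of a typical point decays in both directions of time, and an orbit segment can contain only one such peak. Every invariant measure therefore gives little mass to typical cells, which yields the additional gain. Periodic orbits of logarithmic length show that both estimates are sharp. See Appendix D.

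### 4.4 Arithmetic Actions

Write $\mathbb T=\mathbb R/\mathbb Z$. We begin with free motion on a torus.

**Theorem 4 (Convergence rate under a shear).** *Let $m\ge2$, and let $\mathbb Z$ act on $\mathbb T^m\times\mathbb T^m$ by $(x,v)\mapsto(x+v,v)$. Then*
$$R_n(G)\asymp n^{-1/d},\qquad d=2m-\frac m{m+1}.$$

Invariant $L^2$ functions depend only on $v$, so counting invariant eigenfunctions would suggest the dimension $m$. Rational velocities, which that count cannot see, make the problem harder.

Tahmasebi and Jegelka illustrate (1) with point clouds on $\mathbb T^3$ under permutations and orthogonal changes of coordinates. A matrix acts on the torus only if it is integral, and the full group of linear changes of coordinates is $GL_3(\mathbb Z)$. We now solve the problem for this group. A cloud of $m$ points on $\mathbb T^k$ is a matrix $X\in\mathbb T^{k\times m}$. The group $GL_k(\mathbb Z)$ multiplies it on the left, and $S_m$ permutes its columns.

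**Theorem 5 (Convergence rate for point clouds).** *Let $k\ge2$, $m\ge3$ and $SL_k(\mathbb Z)\subseteq G\subseteq GL_k(\mathbb Z)\times S_m$. Put*
$$d=km-\min\Big\{\frac{k^2m}{k+m},\ \frac{(k^2-1)km}{km+1}\Big\}.$$
*If $m\ne k^3-2k$, then $R_n(G)\asymp n^{-1/d}$. If $m=k^3-2k$, then $n^{-1/d}\lesssim R_n(G)\lesssim(\log n/n)^{1/d}$.*

The two terms in the minimum cross at $m=k^3-2k$. As $m\to\infty$, the number of dimensions removed tends to $k^2-1$. In this limit the discrete group removes as many dimensions as a free action of a Lie group of the dimension of $SL_k(\mathbb R)$.

**Example 3.** Three points on $\mathbb T^3$ have nine coordinates and effective dimension $9/2$. On $\mathbb T^3$ the formula changes at $m=21$.

**Proof sketch for Theorems 4 and 5.** The hardest measures are mixtures of finite orbits that fill the torus at resolution $r$. For point clouds, two families compete. In the first, the rows of $X$ generate a small subgroup of $\mathbb T^m$. In the second, all entries of $X$ have a small common denominator, and a conserved determinant shortens the orbit. To rule out anything harder, we attach a lattice of short frequencies to each ergodic measure and count these lattices. See Appendices E and F.

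## 5 Conclusion

The gain from invariances can be described without an invariant metric or a quotient space. For every group, augmentation is optimal up to a constant, and $d_G$ determines the exponent. Outside the compact case, the gain depends on recurrence, volume distortion and arithmetic.

Three questions remain. Theorem 1 does not bound the number of augmentations. Theorem 5 leaves a logarithmic gap at the transition. We have also not treated classes of smooth densities.

## A Preliminaries for Proofs

Embed $M$ smoothly, and hence in a bi-Lipschitz way, in a Euclidean cube $[0,1)^{D'}$. For $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal Q_r$ consist of the nonempty intersections of $M$ with the dyadic cubes of side $r$. We call these sets *cells*. Sums over $r$ run over these dyadic values.

The partitions are nested, and $\mathcal Q_1=\{M\}$. Cells have diameter $O(r)$, and a ball of radius $O(r)$ meets $O(1)$ cells. In particular $|\mathcal Q_r|\lesssim r^{-D}$.

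Approximate a Lipschitz function on each cell by its value at one point of the cell. Successive approximations differ by $O(r)$. Telescoping gives, for every signed measure $\xi$,
$$\|\xi\|\lesssim\sum_r r\sum_{Q\in\mathcal Q_r}|\xi(Q)|.\tag{2}$$

**Lemma 1.** *Let $x\mapsto K_x$ be a Borel probability kernel with $\int K_x\,d\mu(x)=\mu$ for all $\mu\in\mathcal P_G$. Put $\kappa(Q)=\sup_xK_x(Q)$ and $S(r)=\sum_{Q\in\mathcal Q_r}\kappa(Q)$. For $\mu\in\mathcal P_G$, the estimator $\tilde\mu=\frac1n\sum_iK_{X_i}$ satisfies*
$$\mathbb E\,W_1(\tilde\mu,\mu)\lesssim\sum_r r\sum_{Q\in\mathcal Q_r}\min\Big\{\mu(Q),\sqrt{\frac{\kappa(Q)\mu(Q)}n}\Big\}\le\sum_r r\min\Big\{1,\sqrt{\frac{S(r)}n}\Big\}.$$
*In particular, if $S(r)\lesssim r^{-d}$ with $d>2$, then $R_n\lesssim n^{-1/d}$.*

*Proof.* The variable $K_{X_i}(Q)$ lies in $[0,\kappa(Q)]$ and has mean $\mu(Q)$. Its variance is therefore at most $\kappa(Q)\mu(Q)$. Also $\mathbb E|\tilde\mu(Q)-\mu(Q)|\le2\mu(Q)$. Apply (2) and then Cauchy–Schwarz. For the last claim, split the sum at $r=n^{-1/d}$. ∎

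**Lemma 2.** *Let $\nu_1,\nu_2,\dots$ be i.i.d. random elements of $\mathcal P_G$ with mean $\bar\nu$. For any $\mathcal F$,*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\nu_i-\bar\nu\Big\|\le4R_n.$$

*Proof.* Use the prior $\mu=\frac1{2n}\sum_{i\le2n}\nu_i$. Generate each observation by drawing a uniform label $i$ and then sampling from $\nu_i$. At least $n$ labels are never drawn. Let $I$ consist of the first $n$ of them.

Given the labels, the data and $(\nu_i)_{i\notin I}$, the measures $(\nu_i)_{i\in I}$ are still i.i.d. with their original law. Replace them by independent copies $\nu_i'$, and call the resulting mixture $\mu'$. The pairs $(\text{data},\mu)$ and $(\text{data},\mu')$ have the same law. So every estimator satisfies
$$2\,\mathbb E\|\tilde\mu-\mu\|\ge\mathbb E\|\mu-\mu'\|=\frac1{2n}\mathbb E\Big\|\sum_{i\le n}(\nu_i-\nu_i')\Big\|\ge\frac12\,\mathbb E\Big\|\frac1n\sum_{i\le n}\nu_i-\bar\nu\Big\|,$$
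where the last step is Jensen's inequality. ∎

**Lemma 3.** *If $U_1,\dots,U_k$ are disjoint proper open sets with average depth at least $\varepsilon$, then*
$$R_n\ge\frac1{13}\min\{1,\sqrt{k/n}\}\Big(\varepsilon-\frac{2\Delta}k\Big).$$

*Proof.* We may assume $\varepsilon>2\Delta/k$, which forces $k\ge2$. Since $R_n$ is non-increasing in $n$, we may also assume $n\ge k$.

Let $f_j=\operatorname{dist}(\cdot,M\setminus U_j)$, let $\lambda_j\in\mathcal P_G$ attain the depth of $U_j$, and put $a_{ij}=\int f_j\,d\lambda_i$. Then $\sum_ia_{ii}\ge k\varepsilon$, and $\sum_ja_{ij}\le\Delta$ for each $i$.

If $x\in U_i$ and $y\in U_j$ with $i\ne j$, the open balls around them of radii $f_i(x)$ and $f_j(y)$ are disjoint. Thus $f_i(x)+f_j(y)\le\operatorname{dist}(x,y)$. It follows that $\sum_js_jf_j\in\mathcal F$ whenever all $|s_j|\le1$.

Apply Lemma 2 with $\nu_1$ equal to $\lambda_i$ for a uniform index $i$. The signed measure in that lemma is $\sum_iZ_i\lambda_i$, where $Z_i=n_i/n-1/k$ and $(n_i)$ is multinomial. Let $s_j=\operatorname{sign}Z_j$ and $z=\mathbb E|Z_1|$. Since the $Z_i$ are exchangeable and sum to zero, $\mathbb E\,Z_is_j=-z/(k-1)$ for $i\ne j$. Hence
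$$4R_n\ge\mathbb E\sum_{i,j}Z_is_ja_{ij}\ge z\,(k\varepsilon-2\Delta).$$

The binomial variable $n_1$ has variance $v\ge n/(2k)\ge1/2$. Its fourth central moment is at most $3v^2+v\le5v^2$. Hölder's inequality gives $nz\ge\sqrt{v/5}$, so $z\ge(10nk)^{-1/2}$. ∎

**Lemma 4.** *Let $1<d\le D$. Suppose that for every small $r$ there is an invariant set $E$ such that $|E|\lesssim r^{-D}$, every orbit in $E$ has $O(r^{d-D})$ points, and an $O(r)$-neighborhood of $E$ has volume $\gtrsim1$. Then $R_n\gtrsim n^{-1/d}$.*

*Proof.* By the volume assumption, $E$ has a $2r$-separated subset $E'$ with $|E'|\gtrsim r^{-D}$. Group the orbits greedily into at most $Cr^{-d}$ invariant sets $E_i$, each of size $O(r^{d-D})$.

Let $U_i$ be the union of the open $r$-balls centered in $E'\cap E_i$. These sets are disjoint. Testing with the uniform measures on the $E_i$ gives
$$\sum_i\operatorname{depth}(U_i)\gtrsim r\,|E'|\,r^{D-d}\gtrsim r^{1-d}.$$
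Choose $r$ with $Cr^{-d}=n$, and add empty sets until there are $n$ sets. Their average depth is $\gtrsim n^{-1/d}$, so Lemma 3 gives the claim. ∎

## B Proof of Theorem 1

The first inequality is immediate. For the second, it suffices to find a countably supported $w$, because truncating $w$ changes $\hat\mu_w$ by an arbitrarily small amount in total variation. Write
$$\psi(w,\mu)=\mathbb E\|\hat\mu_w-\mu\|.$$
Since $\mathcal F$ is totally bounded, the integrand is jointly continuous in the sample and in $\mu$ for the weak topology. So $\psi(w,\cdot)$ is continuous on the compact set $\mathcal P_G$.

**A monotone sequence of schemes.** The space $C(M,M)$ is separable, and invariance passes to uniform limits of maps. Hence some countable subgroup $\Gamma\subseteq G$ has $\mathcal P_\Gamma=\mathcal P_G$. Fix a distribution $p$ with full support on $\Gamma$, and let
$$w_j=2^{-j}\sum_{0\le t<2^j}p^{*t}.$$

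For any $w$ and $v$,
$$\hat\mu_{w*v}(X_1,\dots,X_n)=\sum_hv(h)\,\hat\mu_w(hX_1,\dots,hX_n).$$
Convexity and the invariance of $\mu$ give $\psi(w*v,\mu)\le\psi(w,\mu)$. Since $w_{j+1}=w_j*\frac12(\delta_{\mathrm{id}}+p^{*2^j})$, the sequence $\psi(w_j,\mu)$ is non-increasing.

**Its limit.** Fix $\mu\in\mathcal P_G$. The operator $Pf=\sum_gp(g)\,f\circ g$ is a contraction of $L^2(\mu)$. If $Pf=f$, then
$$\sum_gp(g)\|f-f\circ g\|_2^2=2\|f\|_2^2-2\langle f,Pf\rangle=0.$$
So the fixed vectors of $P$ are the $\Gamma$-invariant functions. By the mean ergodic theorem, $2^{-j}\sum_{t<2^j}P^tf\to\mathbb E[f\mid\mathcal I]$ in $L^2(\mu)$, where $\mathcal I$ is the $\sigma$-algebra of $\Gamma$-invariant Borel sets.

Let $e_x$ be a regular conditional distribution of $\mu$ given $\mathcal I$. We have $\mathbb E[f\circ g\mid\mathcal I]=\mathbb E[f\mid\mathcal I]$ for $g\in\Gamma$. As $\Gamma$ is countable and $C(M)$ is separable, $e_x\in\mathcal P_G$ for almost every $x$. Using finite nets of $\mathcal F$, we obtain
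$$\int\Big\|\sum_gw_j(g)\delta_{gx}-e_x\Big\|\,d\mu(x)\to0.$$
Therefore
$$\psi(w_j,\mu)\downarrow\psi_\infty(\mu):=\mathbb E\Big\|\frac1n\sum_ie_{X_i}-\mu\Big\|.$$
The measures $e_{X_i}$ are i.i.d. with mean $\mu$, so Lemma 2 gives $\psi_\infty(\mu)\le4R_n$.

**Uniformity.** For $\eta>0$, the sets $\{\mu:\psi(w_j,\mu)\ge\sup\psi_\infty+\eta\}$ are compact and decreasing, and their intersection is empty. One of them is therefore empty. We conclude that
$$R_n\le\inf_w\sup_\mu\psi(w,\mu)\le\sup_\mu\psi_\infty(\mu)\le4R_n.\tag{3}$$
∎

## C Proof of Theorem 2

The lower bound follows from Lemma 3, because $\min\{1,\sqrt{k/n}\}/k\le n^{-1/2}$.

For the upper bound, all constants depend only on $M$. If $x$ and $y$ are at distance $\Delta$, one of $M\setminus\{x\}$ and $M\setminus\{y\}$ has depth at least $\Delta/2$. Hence $\Phi_n\gtrsim n^{-1/2}$.

By (3), symmetrization and (2),
$$R_n\lesssim\frac1n\sup_{\nu_1,\dots,\nu_n\in\mathcal P_G}\ \sum_rr\sum_{Q\in\mathcal Q_r}\Big(\sum_{i=1}^n\nu_i(Q)^2\Big)^{1/2}.\tag{4}$$
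The scales $r<1/n$ contribute $O(1/n)$. It suffices to show that each of the other $O(\log n)$ scales contributes $O(\Phi_n\log n)$.

**Step 1.** We claim that for any $k\le n$ invariant measures $\lambda_1,\dots,\lambda_k$,
$$r\sum_{Q\in\mathcal Q_r}\max_{i\le k}\lambda_i(Q)\lesssim\sqrt{kn}\,\Phi_n.\tag{5}$$
For $r$ bounded below, the left side is $O(1)$ and the claim holds. For small $r$, color the cells with $O(1)$ colors so that cells of the same color are at distance at least $2r$.

Fix a color. Assign each of its cells to an index attaining the maximum in (5). Let $U_i$ be the union of the open $r$-neighborhoods of the cells assigned to $i$. These sets are disjoint, and they are proper because $M$ is connected. Moreover,
$$\operatorname{depth}(U_i)\ge r\sum_{Q\text{ assigned to }i}\lambda_i(Q).$$
If $\varepsilon_j>0$ is the $j$-th largest of these depths, then $N_G(\varepsilon_j)\ge j$. Hence $\varepsilon_j\le\sqrt{n/j}\,\Phi_n$. Summing over $j\le k$ and over the colors proves (5).

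**Step 2.** Let $a_s(Q)$ be the $s$-th largest of $\nu_1(Q),\dots,\nu_n(Q)$. Choose $k=\lceil n/s\rceil$ indices independently and uniformly. For each $Q$, with probability at least $1-1/e$, one of them has $\nu_i(Q)\ge a_s(Q)$. Taking expectations in (5) gives
$$r\sum_Qa_s(Q)\lesssim n\Phi_n/\sqrt s.$$
Splitting the ordered values into dyadic blocks gives
$$\Big(\sum_i\nu_i(Q)^2\Big)^{1/2}\le\sum_{s=1,2,4,\dots\le n}\sqrt s\,a_s(Q).$$
So each scale contributes $O(\Phi_n\log n)$ to (4). This proves the upper bound.

**The exponent.** Suppose $\mathcal P_G$ has two distinct elements. Lemma 2, applied to a uniform choice between them, gives $R_n\ge c_Gn^{-1/2}$. Together with the lower bound this yields $R_n\ge c_G'\Phi_n$.

If $d>\max\{d_G,2\}$, then $N_G(\varepsilon)=O(\varepsilon^{-d})$, and so $\Phi_n=O(n^{-1/d})$. If $0<d<d_G$, there are arbitrarily small $\varepsilon$ with $n:=N_G(\varepsilon)\ge\varepsilon^{-d}$. For these $n$ we have $\Phi_n\ge\varepsilon\ge n^{-1/d}$. The formula follows. ∎

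## D Proof of Theorem 3

Put $\ell=\dim G\in\{0,1\}$, so that $d=D-\ell$. Times belong to $G$, which carries counting or Lebesgue measure. Let $J_t=|\det D\varphi^t|$. Both $\varphi^t$ and $\log J_t$ have Lipschitz constants at most $Ce^{C|t|}$.

We use three standard facts about smooth transitive Anosov systems. For maps see Bowen (1975) and Katok and Hasselblatt (1995). For flows see Bowen (1972), Bowen and Ruelle (1975), and Fisher and Hasselblatt (2019).

**(H1) Closing and counting.** Fix $t_0>0$. If $t\ge t_0$, $\delta$ is small and $\operatorname{dist}(\varphi^tx,x)\le\delta$, then $x$ is within $C\delta$ of a periodic orbit of period at most $t+C$. For some $h>0$, there are $O(e^{hT})$ periodic orbits of period at most $T$.

**(H2) Short periodic orbits.** Every ball of radius $\delta\le1/2$ meets a periodic orbit of period $O(\log(1/\delta))$. Indeed, transitivity and shadowing give a periodic orbit of period $O(T)$ that follows $\varphi^{[-T,T]}x$ at a small fixed distance. By hyperbolicity it passes within $Ce^{-cT}$ of $x$.

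**(H3) Decay of the Jacobian.** If no volume is preserved, then $\int J_t^{1/2}\,dx\lesssim e^{-\beta|t|}$ for some $\beta>0$.

Fact (H3) is a form of the positivity of entropy production (Ruelle, 1996), and we recall its derivation. Let $u$ and $s$ be the Hölder functions whose Birkhoff sums or integrals $u_t$ and $s_t$ make $e^{u_t}$ and $e^{-s_t}$ the unstable and stable Jacobians. Then $J_t\asymp e^{u_t-s_t}$, and the pressures satisfy $\operatorname{Pr}(-u)=\operatorname{Pr}(-s)=0$.

By the volume lemma, a Bowen ball of length $t$ and small fixed radius has volume $O(e^{-u_t})$. Cover $M$ by such balls centered on a maximal separated set. Bounded distortion gives
$$\limsup_{t\to\infty}\frac1t\log\int J_t^{1/2}\,dx\le\operatorname{Pr}\big(-(u+s)/2\big).$$
Suppose the right side is nonnegative. By the variational principle, an equilibrium state of $-(u+s)/2$ is then an equilibrium state of both $-u$ and $-s$. Two Hölder potentials with the same pressure and the same equilibrium state have equal sums or integrals over every periodic orbit. So the Jacobian around every periodic orbit is one, and a volume is preserved (Livšic and Sinai, 1972). This proves (H3) for $t>0$. A change of variables gives $\int J_{-t}^{1/2}=\int J_t^{1/2}$, which handles $t<0$.

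### D.1 Upper bounds

Let $K_x$ be the uniform average of $\delta_{\varphi^tx}$ over $0\le t<\lceil\log n\rceil$, and apply Lemma 1. Scales below $1/n$, and scales above a small fixed $r_0$, contribute $O(n^{-1/2})$. This is negligible because $d\ge3$. For the other scales put
$$L=L(r)=\lfloor a\log(1/r)\rfloor,$$
where $a\le\min\{1,1/(2h)\}$ is a small constant. Choose $r_0$ so that $2\le L\le\log n$.

For maps put $t_0=1$. For flows choose $t_0\le1$ so that $\operatorname{dist}(\varphi^tx,x)\gtrsim|t|$ for $|t|\le t_0$. In either case, an orbit spends time $O(r^\ell)$ in a cell during any interval of length $t_0$. Thus $\kappa(Q)\lesssim r^\ell$ for every cell.

Call $Q$ *recurrent* if $\varphi^tQ$ meets $Q$ for some $t\in[t_0,L]$. By (H1), such a cell lies within $O(r)$ of a periodic orbit of period at most $L+C$. So there are $O(e^{hL}Lr^{-\ell})$ recurrent cells, and the sum of $\kappa$ over them is $O(1/r)$. By Cauchy–Schwarz, their total contribution in Lemma 1 is
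$$O\Big(\sum_rr\,(rn)^{-1/2}\Big)=O(n^{-1/2}).$$

If $Q$ is not recurrent, all visits to it within an interval of length $L$ differ by less than $t_0$. Hence $\kappa(Q)\lesssim r^\ell/L$. For $\theta\in[\frac12,1]$ we have $\min\{x,\sqrt{xy}\}\le x^\theta y^{1-\theta}$. So at scale $r$ these cells contribute at most a constant times
$$r\Big(\frac{r^\ell}{nL}\Big)^{1-\theta}\sum_{Q\in\mathcal Q_r}\mu(Q)^\theta.\tag{6}$$

Hölder's inequality gives $\sum_Q\mu(Q)^\theta\lesssim r^{-D(1-\theta)}$. Thus (6) is $O\big(r(nLr^d)^{-(1-\theta)}\big)$. Take $\theta=\frac12$ for $r\ge(n\log n)^{-1/d}$ and $\theta=1$ for smaller $r$. Summing gives the bound $(n\log n)^{-1/d}$.

For the second rate we need a stronger estimate.

**Lemma 5.** *If no volume is preserved, then for each fixed $\theta\in(0,1)$ and every $\mu\in\mathcal P_G$,*
$$\sum_{Q\in\mathcal Q_r}\mu(Q)^\theta\lesssim r^{-D(1-\theta)}L^{-\theta}.$$

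*Proof.* Choose $a$ and $r_0$ so small that, for $|t|\le L$, the function $J_t$ varies by a factor of at most two on the $r$-neighborhood of a cell.

For an integer $1\le j\le L$, let $\mathcal A_j$ consist of the cells on which $J_t\le\frac12$ for all $j\le|t|\le L$. Put $\mathcal A_0=\varnothing$ and $\mathcal A_{L+1}=\mathcal Q_r$. These families increase with $j$.

If $1\le j\le L$ and $Q\notin\mathcal A_j$, then $\sup_{|t|\ge j}J_t>\frac14$ on the $r$-neighborhood of $Q$. By (H3) and Markov's inequality, the set where this holds has volume $O(e^{-\beta j})$. For flows, compare $J_t$ with its value at the nearest integer time. The neighborhoods have volume $\gtrsim r^D$ and bounded overlap, so
$$|\mathcal Q_r\setminus\mathcal A_j|\lesssim r^{-D}e^{-\beta j}.$$
This also holds for $j=0$.

Let $A_j$ be the union of the cells in $\mathcal A_j$. If $x$ and $\varphi^tx$ both belonged to $A_j$ with $j\le t\le L$, we would have
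$$1=J_t(x)\,J_{-t}(\varphi^tx)\le\tfrac14.$$
So every orbit spends time at most $j$ in $A_j$ during $[0,L)$. By invariance, $\mu(A_j)\le j/L$. This also holds for $j=L+1$.

Applying Hölder's inequality on each $\mathcal A_j\setminus\mathcal A_{j-1}$ gives
$$\sum_Q\mu(Q)^\theta\lesssim\sum_{j\ge1}(j/L)^\theta\big(r^{-D}e^{-\beta(j-1)}\big)^{1-\theta}\lesssim r^{-D(1-\theta)}L^{-\theta}.$$
∎

With Lemma 5, expression (6) is $O\big(\frac rL(nr^d)^{-(1-\theta)}\big)$. Take $\theta=\frac12$ for $r\ge n^{-1/d}$ and $\theta=1-\frac1{2d}$ for smaller $r$. Both sums are $O(n^{-1/d}/\log n)$.

### D.2 Lower bounds

We may assume that $n$ is large. We choose a probability measure $\pi$, a time $T$ and a scale $r$ as follows, with $c$ a small constant.

- If a volume is preserved, let $\pi$ be that volume, $T=\lceil\log n\rceil$ and $r=c(nT)^{-1/d}$.
- Otherwise, let $\pi$ be the normalized Riemannian volume, $T=1$ and $r=cn^{-1/d}$.

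In both cases the measures $\varphi^t_*\pi$, for $0\le t<T$, have uniformly bounded densities.

Draw $x_1,\dots,x_n$ independently from $\pi$, and let $O_i=\varphi^{[0,T)}x_i$. Call $(i,t)$ *isolated* if $\varphi^tx_i$ is at distance at least $4r$ from every $O_j$ with $j\ne i$.

The $4r$-neighborhood of $O_j$ has volume $O(Tr^d)$. So a given pair fails to be isolated with probability $O(nTr^d)$, which is at most $\frac12$ for small $c$. Fix a realization in which at least half of the pairs, in measure, are isolated.

Consider the disjoint proper open sets
$$U_i=\{x:\operatorname{dist}(x,O_i)<\operatorname{dist}(x,O_j)\text{ for all }j\ne i\}.$$
If $(i,t)$ is isolated, then $U_i$ contains the open ball of radius $2r$ around $\varphi^tx_i$.

Apply (H2) with $\delta=re^{-CT}/C$. It gives a periodic point $p_i$ of period $O(\log n)$ such that $\operatorname{dist}(\varphi^tp_i,\varphi^tx_i)\le r$ for $0\le t<T$. The least multiple of its period that is at least $T$ is also $O(\log n)$. Testing with the invariant measure on its orbit gives
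$$\operatorname{depth}(U_i)\gtrsim\frac r{\log n}\,\big|\{t:(i,t)\text{ is isolated}\}\big|.$$
The average depth is thus $\gtrsim rT/\log n$. This has order $(n\log n)^{-1/d}$ in the first case and $n^{-1/d}/\log n$ in the second. Lemma 3 with $k=n$ completes the proof. ∎

## E Proof of Theorem 4

We first collect tools that are also used for Theorem 5.

A nonzero sublattice of $\mathbb Z^m$ has covolume at least one in its real span. We give the zero lattice covolume one. For every $V>0$,
$$\#\{\text{sublattices of }\mathbb Z^m\text{ of any rank with covolume}\le V\}\lesssim V^m.\tag{7}$$
For ranks less than $m$ this is due to Schmidt (1968). For rank $m$ it follows from the Hermite normal form.

Let $H\subseteq\mathbb T^m$ be a closed subgroup, with annihilator $H^\perp\subseteq\mathbb Z^m$. At scale $r$ we associate to it the lattice
$$\Lambda=H^\perp\cap\operatorname{span}_{\mathbb R}\{\xi\in H^\perp:|\xi|\le1/r\}.$$
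Write $m-i$ for the rank of $\Lambda$ and $V$ for its covolume, and put $N=Vr^{-i}$.

**Lemma 6.** *The Haar probability measure of $H$ gives mass $O(1/N)$ to every ball of radius $O(r)$. The group $\Lambda^\perp\supseteq H$ can be covered by $O(N)$ balls of radius $r$.*

*Proof.* The lattice $\Lambda$ contains $m-i$ independent vectors of length at most $1/r$. So it has a fundamental domain of diameter $O(1/r)$ in its span. For a large constant $C$, it follows that
$$\#\{\xi\in\Lambda:|\xi|\le C/r\}\asymp r^{-(m-i)}/V=r^{-m}/N.$$

The indicator of a ball of radius $cr$ is majorized by a multiple of a product of Fejér kernels, with frequencies $|\xi|\le1/r$ and coefficients $O(r^m)$. Integration over $H$ keeps only the frequencies in $H^\perp$, and these lie in $\Lambda$. This proves the first claim, since a ball of radius $O(r)$ is covered by $O(1)$ such balls.

Next take a product of tent functions, bounded by one and supported in the ball of radius $cr$ around zero. Its Fourier coefficients are nonnegative. If $c$ is small, they are $\gtrsim r^m$ for $|\xi|\le C/r$. Integrating over $\Lambda^\perp$ shows that balls of radius $r/2$ centered in $\Lambda^\perp$ have Haar measure $\gtrsim1/N$. So a maximal $r$-separated subset of $\Lambda^\perp$ has $O(N)$ points. ∎

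For $Y\in\mathbb T^{k\times m}$, let $H_Y\subseteq\mathbb T^m$ be the closed subgroup generated by the rows of $Y$. The next lemma is a ubiquity statement of a standard type (see Beresnevich et al., 2006).

**Lemma 7.** *Let $k,m\ge1$, $0<r\le1$ and $A=r^{-m/(k+m)}$. For a suitable constant $C_0$, the set*
$$E_{k,m}(r)=\{Y\in\mathbb T^{k\times m}:|H_Y|\le C_0A^k\}$$
*has $O(r^{-km})$ elements, and an $O(r)$-neighborhood of it has volume at least $\frac12$.*

*Proof.* By duality and (7), there are $O(A^{km})$ possible groups $H_Y$. Each accounts for $O(A^{k^2})$ matrices. This gives the cardinality bound.

For $X\in[0,1]^{k\times m}$, consider the lattice of row vectors
$$\Big\{\Big(\frac uA,\frac{uX-v}{Ar}\Big):u\in\mathbb Z^k,\ v\in\mathbb Z^m\Big\},$$
which has covolume one. A nonzero vector of supremum norm less than $c\le1$ has $u\ne0$, because $Ar\le1$. For uniform $X$ and fixed $u\ne0$, the vector $uX$ is uniform modulo one. So such a short vector exists with probability at most $(3cA)^k(2cAr)^m$. This is at most $\frac12$ for small $c$.

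For every other $X$, Minkowski's second theorem bounds the covering radius by a constant $C_1$. Choose lattice vectors within $C_1$ of $2kC_1e_1,\dots,2kC_1e_k$. Their $u$-parts and $v$-parts form integer matrices $a$ and $a'$ with
$$\|a\|\lesssim A,\qquad\|a^{-1}\|\lesssim1/A,\qquad\|aX-a'\|\lesssim Ar.$$
Then $Y=a^{-1}a'$ is within $O(r)$ of $X$. Since $aY=0$ on the torus, $|H_Y|\le|\det a|\lesssim A^k$. ∎

Finally, for a kernel as in Lemma 1, let $\mathcal N(B)=\#\{Q\in\mathcal Q_r:\kappa(Q)>1/B\}$. Sorting the cells by the size of $\kappa$ gives, for any $B_*\ge1$,
$$S(r)\lesssim\frac{r^{-D}}{B_*}+\sum_{B=1,2,4,\dots\le B_*}\frac{\mathcal N(B)}B.\tag{8}$$

**Upper bound.** Let $K_{(x,v)}$ be the Haar measure on $(x+H_v)\times\{v\}$. It is the limit of the orbit averages starting at $(x,v)$, so it satisfies the hypothesis of Lemma 1.

If $K_{(x,v)}(Q)>1/B$, Lemma 6 gives $V\le N\lesssim B$ for the lattice $\Lambda$ of $H_v$. By (7) there are $O(B^m)$ such lattices. The cell $Q$ meets $\mathbb T^m\times\Lambda^\perp$, and this set meets $O(r^{-m}B)$ cells. Thus $\mathcal N(B)\lesssim r^{-m}B^{m+1}$. With $B_*=r^{-m/(m+1)}$, inequality (8) gives $S(r)\lesssim r^{-d}$. Apply Lemma 1.

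**Lower bound.** Each $v\in E_{1,m}(r)$ has order $O(r^{-m/(m+1)})$. For small $r$, choose a multiple $t_v\in[1/r,2/r]$ of this order. The set
$$E=\{(x,v):v\in E_{1,m}(r),\ t_vx=0\}$$
is invariant, and its orbits have $O(r^{-m/(m+1)})=O(r^{d-D})$ points. By Lemma 7 it satisfies the other hypotheses of Lemma 4. ∎

## F Proof of Theorem 5

Here $D=km$. Put
$$b_1=\frac{k+m}k,\qquad b_2=\frac{km+1}{k^2-1},\qquad b=\max\{b_1,b_2\}.$$
Then $d=D-D/b>2$.

### F.1 Lower bound

The index of $SL_k(\mathbb Z)$ in $G$ is at most $2\,m!$. So it suffices to bound the sizes of $SL_k(\mathbb Z)$-orbits.

If $b=b_1$, take $E=E_{k,m}(r)$. The orbit of $Y$ lies in $H_Y^k$, so it has $O(r^{-k^2m/(k+m)})=O(r^{-D/b})$ points.

If $b=b_2$, identify $M$ with $\mathbb T^{1\times D}$ and take $E=E_{1,D}(r)$. Its elements have order $q\lesssim r^{-D/(D+1)}$. Their orbits have at most $|SL_k(\mathbb Z/q)|\le q^{k^2-1}\lesssim r^{-D/b}$ points.

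Both sets are $G$-invariant. Lemmas 7 and 4 give $R_n\gtrsim n^{-1/d}$.

### F.2 The estimator

For the upper bound we may take $G=SL_k(\mathbb Z)$, since a larger group has fewer invariant measures.

Given $X$, let $H=H_X$, let $H^0$ be its identity component, and let $F=H/H^0$. The rows of $X$ give a generating tuple $\bar X\in F^k$. Define $K_X$ as the normalized restriction of the Haar measure of $H^k$ to the preimage of the orbit $G\bar X$. This kernel takes countably many values, each on a Borel set.

The next lemma also follows from the measure classification of Benoist and Quint (2013). We give a direct proof.

**Lemma 8.** *For every $\mu\in\mathcal P_G$, we have $\int K_X\,d\mu(X)=\mu$.*

*Proof.* Write $e(t)=e^{2\pi it}$. Every character has the form $\chi(X)=e(\operatorname{tr}Z)$, where $Z=X\Xi\in\mathbb T^{k\times k}$ and $\Xi\in\mathbb Z^{m\times k}$. The matrix $Z$ is torsion exactly when every column of $\Xi$ annihilates $H^0$. The law $\lambda$ of $Z$ under $\mu$ is $G$-invariant.

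If $Z$ is torsion, the map $Y\mapsto Y\Xi$ sends $K_X$ to the uniform measure on the finite orbit $GZ$. The measure $\lambda$ is also uniform on each such orbit. So the torsion part contributes equally to the integrals of $\chi$ against the two sides.

If $Z$ is not torsion, then $\chi$ is nontrivial on $(H^0)^k$, and so $\int\chi\,dK_X=0$. It remains to show that $e(\operatorname{tr}Z)$ has $\lambda$-integral zero over the non-torsion matrices.

Let $E_{jl}$ denote the matrix units. In any fixed order, form the product
$$g(s,t)=\prod_{j\ne l}(I+s_{jl}E_{jl})(I+t_{jl}E_{lj})\in G,$$
with integer variables $s_{jl}$ and $t_{jl}$. The coefficient of $s_{jl}$ is $E_{jl}$, and that of $s_{jl}t_{jl}$ is $E_{jj}$. Thus every entry of $Z$ is the coefficient of a nonconstant monomial in $\operatorname{tr}(g(s,t)Z)$.

If $Z$ is not torsion, one of these coefficients is irrational. By Weyl's theorem for polynomials in several variables (Weyl, 1916), the averages of $e(\operatorname{tr}(g(s,t)Z))$ over growing cubes tend to zero. Invariance of $\lambda$ and dominated convergence finish the proof. ∎

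Write $F\cong\bigoplus_{j=1}^k\mathbb Z/q_j$ with $q_1\mid\dots\mid q_k$, and put $q=q_1$. Let $\Lambda$, $i$, $V$ and $N$ be associated to $H$ at scale $r$, as in Appendix E.

**Lemma 9.** *For every $Q\in\mathcal Q_r$, we have $K_X(Q)\lesssim\min\{N^{-(k-1)},\ qN^{-k}\}$.*

*Proof.* The group $G$ maps onto $SL_k(\mathbb Z/q_k)$. So a uniform point of $G\bar X$ is $g\bar X$, with $g$ uniform in this finite group.

Any $k-1$ rows of $g$, and likewise any $k-1$ columns, are uniform among the tuples that are independent modulo every prime $p\mid q_k$. These tuples have density
$$\prod_{p\mid q_k}\prod_{j=2}^k(1-p^{-j})\ge\prod_{j=2}^k\zeta(j)^{-1}.$$
A uniform row vector applied to $\bar X$ is uniform in $F$. Hence, under $K_X$, the first $k-1$ rows have bounded density with respect to the Haar measure of $H^{k-1}$. Lemma 6 gives the first bound.

For the second bound, use the Smith normal form to move $\bar X$ within its orbit so that its lattice of relations is $\bigoplus_jq_j\mathbb Z$. Then $g\bar X$ records exactly the $j$-th column of $g$ modulo $q_j$, for each $j$.

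The last $k-1$ columns take prescribed residues with probability $O(\prod_{j\ge2}q_j^{-k})$. Given these columns, the first column is uniform on a coset of their span. Its reduction modulo $q$ is therefore uniform on $q^{k-1}$ values. So each point of $F^k$ has probability $O(q|F|^{-k})$. Thus $K_X$ has density $O(q)$ with respect to the Haar measure of $H^k$, and Lemma 6 applies again. ∎

A large value of $q$ weakens the second bound. The next lemma shows that it also restricts $\Lambda$.

**Lemma 10.** *Fix $i<k$ and put $s=k-i$. Then $V\ge q^s$, and $q>1$ implies $m\ge k$. For $y\in\{1,2,4,\dots\}$, the number of lattices $\Lambda$ that arise with $V\le V_0$ and $y\le q<2y$ is $O(V_0^m\,y^{1-sk})$.*

*Proof.* The case $q=1$ follows from (7), so assume $q>1$. The group $\mathbb Z^m/\Lambda$ maps onto $\mathbb Z^m/H^\perp\cong\mathbb Z^{\dim H}\oplus F$, and hence onto $(\mathbb Z/q)^k$. In particular $m\ge k$.

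Write $\mathbb Z^m/\Lambda\cong\mathbb Z^i\oplus T$ with $T$ finite. For a finitely generated abelian group $W$ and a prime power $p^a$, the dimension of $p^{a-1}W/p^aW$ cannot increase in a quotient. Applying this to each prime power dividing $q$ shows that $T$ contains $(\mathbb Z/q)^s$.

So there is a lattice $\Lambda\subseteq\Lambda'\subseteq\mathbb Z^m$ with $\Lambda'/\Lambda\cong(\mathbb Z/q)^s$. Its covolume is $V/q^s$, which proves $V\ge q^s$. By (7) there are $O((V_0/y^s)^m)$ choices for $\Lambda'$.

Given $\Lambda'$ and $q$, the lattice $\Lambda$ is the kernel of a surjection $\mathbb Z^{m-i}\to(\mathbb Z/q)^s$. The number of such kernels is at most
$$\frac{q^{(m-i)s}}{|GL_s(\mathbb Z/q)|}\lesssim q^{s(m-k)}\,\frac q{\phi(q)},$$
where $\phi$ is Euler's function. Since $\sum_{q<2y}q/\phi(q)\lesssim y$, the total is $O(V_0^my^{-sm}\,y^{s(m-k)}\,y)$, as claimed. ∎

### F.3 Counting the heavy cells

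Let $B_*=r^{-D/b}$ and $1\le B\le B_*$. Since $b\ge b_1$ and $b\ge b_2$,
$$r^D\le B^{-b_1}\qquad\text{and}\qquad B\le r^{-(k^2-1)}.\tag{9}$$

A cell counted by $\mathcal N(B)$ has $K_X(Q)>1/B$ for some $X$. The measure $K_X$ is supported in $(\Lambda^\perp)^k$. This set depends only on $\Lambda$, and it meets $O(N^k)$ cells by Lemma 6. We count separately for each of the finitely many values of $i$.

**Case $i\ge k$.** Lemma 9 gives $N\lesssim N_0:=B^{1/(k-1)}$, so $V=Nr^i\lesssim N_0r^k$. By (7), the number of cells is at most a constant times
$$(N_0r^k)^mN_0^k=r^DB^{b_1k/(k-1)}\le B^{b_1}.$$
The last step uses (9) and $k/(k-1)\le2$.

**Case $i<k$.** Lemmas 9 and 10 give
$$N^k\lesssim qB\qquad\text{and}\qquad N\ge q^{k-i}r^{-i}.\tag{10}$$
We first show that $q\lesssim1/r$. If $q\ge1/r$, then $N\ge qr^{-(k-1)}$. By (9) and (10),
$$q^{k-1}r^{-k(k-1)}\lesssim B\le r^{-(k^2-1)},$$
which gives $q\lesssim1/r$. Substituting this into (10) yields $N\gtrsim q^k$, and then $q\lesssim B^{1/(k^2-1)}$.

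Now fix a dyadic $y$ with $y\le q<2y$, and put $N_0=(yB)^{1/k}$. Then $N\lesssim N_0$. By Lemma 10, the number of cells is at most a constant times
$$(N_0r^i)^m\,y^{1-(k-i)k}\,N_0^k\lesssim y^{1-k^2}(yB)^{b_1}.$$
Here we used $r^{im}\lesssim y^{-ik}$. This is trivial for $y=1$. For $y>1$ it follows from $m\ge k$ and $y\lesssim1/r$.

The exponent of $y$ is $b_1+1-k^2=(m-k^3+2k)/k$. Summing over dyadic $y\lesssim B^{1/(k^2-1)}$ and adding the first case gives
$$\mathcal N(B)\lesssim\begin{cases}B^{b_1},&m<k^3-2k,\\ B^{b_1}\log(2B),&m=k^3-2k,\\ B^{b_2},&m>k^3-2k.\end{cases}$$
The last line uses the identity $b_1+(b_1+1-k^2)/(k^2-1)=b_2$.

In each line the exponent of $B$ equals $b>1$. So (8) gives
$$S(r)\lesssim r^{-D}/B_*=r^{-d},$$
with an extra factor $\log(2/r)$ when $m=k^3-2k$. Lemmas 8 and 1 now give $R_n\lesssim n^{-1/d}$. In the critical case, splitting the sum in Lemma 1 at $r=(\log n/n)^{1/d}$ gives $R_n\lesssim(\log n/n)^{1/d}$. ∎
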